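# Linear Streaming Bandit with Adaptive Arrival Order: Nearly Tight Single-Pass Bounds for Best Arm Identification and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear streaming bandit of Shao and Fang (2025), $K$ arms with profiles in $\mathbb R^d$ arrive one at a time, and the algorithm can hold $M$ of them. If the order is fixed in advance, one pass and $\tilde O(d/\epsilon^2)$ pulls suffice to retain an $\epsilon$-best arm. We show that this guarantee is impossible when the order can react to past rewards, even though all profiles and means are fixed beforehand. Against such orders, the optimal single-pass budget is
$$H/\epsilon^2,\qquad H=\min\{K,\ d^2,\ dK/M\},$$
up to factors polylogarithmic in $K$, $d$ and $1/\epsilon$. This holds for $2\le M\le cK$, $\ln K\le cd$ and $\epsilon\le c/\sqrt d$, where $c$ is an absolute constant. In particular, when $K\le d^2$ and $M\le d$, profiles save at most logarithmic factors over testing every arm. For the same $K,d,M$ and horizons $T\ge Cd^{3/2}H$, the optimal single-pass regret is $\tilde\Theta(H^{1/3}T^{2/3})$.

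## Introduction

In a streaming bandit, arms arrive one by one and only a few can be kept. Without further structure every arm has to be tested, so the cost of learning grows with the length $K$ of the stream. Shao and Fang (2025) avoid this cost by giving each arm a visible $d$-dimensional profile that determines its mean linearly. In their recruitment example, interviews with some applicants let an employer judge the others from their résumés.

Their two single-pass guarantees pay different prices for the dimension. The best arm identification algorithm SPC needs about $d\ln K/\Delta^2$ pulls, where $\Delta$ is the gap. The regret algorithm CR-MPS attains $\tilde O((d^2)^{1/3}T^{2/3})$, with $d^2$ in place of $d\ln K$. For polynomially many arms, the second bound looks loose.

We show that the answer depends on who orders the stream. The model permits an adversarial order, without specifying whether the adversary sees the rewards. Suppose an agency has a fixed list of applicants, hears how each interview went, and then decides whom to send next. It cannot invent an applicant, edit a résumé or alter a score. Each decision conveys only $\log_2K$ bits, and the employer may interview retained applicants again. Nevertheless, the agency can make $d^2$ applicants nearly as costly as an arbitrarily long list.

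Our contributions are listed below. The lower bounds assume one pass, $2\le M\le cK$ and $\ln K\le cd$.

- We construct a fixed arm set and a reward-dependent order under which every algorithm needs $\Omega(H/(\epsilon^2\ln^3K))$ pulls to retain an $\epsilon$-best arm, for $\epsilon\le c/\sqrt d$. The algorithm may remember every profile and reward it has seen.
- We match this bound up to logarithmic factors. For orders fixed in advance, the answer has $\min\{K,d\}$ in place of $H$. At $K=d^2$ and $M\le d$, reordering alone therefore costs a factor $\tilde\Theta(d)$.
- We show that the optimal regret is $\tilde\Theta(H^{1/3}T^{2/3})$ for $T\ge Cd^{3/2}H$. Hence the single-pass bound of CR-MPS is nearly optimal against adaptive orders already at $K=d^2$.

## Related Work

**Streaming Multi-Armed Bandit.** Without profiles, a single pass finds an $\epsilon$-best arm with $O(K/\epsilon^2)$ pulls and very little memory (Assadi and Wang 2020; Jin et al. 2021). The optimal single-pass regret with small memory is $\tilde\Theta(K^{1/3}T^{2/3})$ (Wang 2023). Agarwal, Khanna, and Patil (2022) and He, Ye, and Zhang (2024) treat multiple passes. These regret lower bounds penalize exploration by placing a possibly excellent arm late in the stream, and we borrow that device for Theorem 3. Shao and Fang (2025) introduce the linear model and leave its lower bounds open.

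**Linear Bandit and Adaptive Design.** The confidence sets of Abbasi-Yadkori, Pál, and Szepesvári (2011) allow adaptive covariates at the price of a factor $\sqrt d$. Khamaru et al. (2021) and Lattimore (2023) show that such a price can be necessary for estimation, and Lin et al. (2023) relate it to the number of adaptive coordinates. The closest bandit result that we know is due to Jin (2026). In linear contextual bandits, adaptively chosen menus of $d$ actions force regret $\tilde\Omega(d^{3/4}\sqrt T)$, whereas oblivious menus allow $\tilde O(\sqrt{dT})$.

In those lower bounds, the adversary either dictates the design or creates new action vectors as it goes. Ours can only permute a fixed set of arms, while the algorithm chooses the pulls and can resample stored arms.

**Adaptive Streams.** Separations between oblivious and adaptive inputs are known for the space complexity of data streams (Kaplan et al. 2021). Our adversary simulates a distribution of its choice by selecting from a list drawn in advance. This use of rejection sampling is familiar from communication complexity (Harsha et al. 2010).

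## Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_V=\sqrt{x^TVx}$ and $[N]=\{1,\dots,N\}$. The letters $c,C,c_0,c_1$ denote positive absolute constants, and $\ell=\ln K$. A tilde hides factors polylogarithmic in $K,d,1/\epsilon$ and $T$.

### Linear Streaming Bandit

An instance consists of a set $\mathcal K\subset\mathbb R^d$ of $K$ arms and a parameter $\theta^*$, all of norm at most one. Pulling $a$ returns $\mu_a=\langle a,\theta^*\rangle$ plus conditionally 1-subGaussian noise. Our lower bounds use independent $N(0,1)$ noise. Let $a^*$ be the best arm, $\Delta_a=\mu_{a^*}-\mu_a$ and $\Delta=\min_{a\ne a^*}\Delta_a$.

The algorithm knows $K,d,M$ but not the instance. It requests arms one at a time, sees each profile, and decides whether to store the arm. It can store at most $M$ arms and can pull only stored arms. There is a single pass, so an arm that is skipped or discarded is lost. We place no limit on other data kept by the algorithm.

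**Arrival Order.** The instance is fixed before the interaction. An *oblivious* order is a permutation of $\mathcal K$ fixed at the same time. An *adaptive* order answers each request with an arm not yet shown, chosen as a function of the instance and the past pulls and rewards. Define
$$H=\min\{K,\ d^2,\ dK/M\},\qquad H_0=\min\{K,d\}.$$
Our lower bounds assume, for a sufficiently small $c_0$, that
$$2\le M\le c_0K,\qquad \ln K\le c_0d.\tag{A}$$
In particular, $K$ and $d$ are large.

**$\epsilon$-Best Arm Identification.** The algorithm makes at most $T$ pulls and outputs a stored arm $\hat a$. It fails if $\Delta_{\hat a}>\epsilon$.

**Regret Minimization.** The algorithm pulls $a_1,\dots,a_T$ and incurs $R_T=\sum_{t}\Delta_{a_t}$.

In both problems we may assume that the algorithm eventually reads the whole stream, since skipping arms is free.

## Fixed-Budget $\epsilon$-Best Arm Identification

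### A Lower Bound

We first describe the idea. The means are governed by a Gaussian vector $\phi$, and the best arm is correlated with $\phi$. Ordinarily it is then also correlated with the algorithm's estimate $\hat\phi$, which gives it away. To hide it, we want it to appear correlated only with the error $\phi-\hat\phi$ at the moment it arrives.

The adversary cannot change the best arm, but it can change the arms against which it is compared. The stream comes in batches, each using one new coordinate. A random shear ties that coordinate to the others. By selecting which arms to show, the adversary slightly shifts the apparent shear. These shifts add up coherently on the best arm and cancel its correlation with $\hat\phi$. On every other arm they have random signs and stay small.

**Theorem 1.** *Assume (A) and $0<\epsilon\le c/\sqrt d$. For every single-pass algorithm with memory $M$ and budget*
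$$T\le \frac{cH}{\epsilon^2\ln^3K},$$
*there are an instance with $\Delta>\epsilon$ and an adaptive order for which $\mathbb P(\hat a\ne a^*)\ge 9/10$. The same holds with an oblivious order if $H$ is replaced by $H_0$.*

**Remark.** Take $K=d^2$, $M=2$, $\epsilon=c/\sqrt d$ and the largest budget allowed above. The error bound for SPC in Theorem 3 of Shao and Fang (2025), with regularization parameter 1, is then $\exp(-\Omega(d/\ln^4d))$. That bound must therefore be read as a statement about oblivious orders. No single-pass algorithm with this memory satisfies it for adaptive ones.

*Proof of Theorem 1.* We construct a random instance and order that do not depend on the algorithm. By averaging over its seed, we may take the algorithm to be deterministic.

**Step I. Constructing the instance**

Set $\alpha=1/1000$ and
$$p=\min\{\lfloor d/3\rfloor,\lfloor K/10\rfloor\},\qquad m=\max\{p,100M\},\qquad \kappa=\frac{4\epsilon}{\alpha p}.$$
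Let $n$ be an integer with $1\le n\le\min\{p,K/(10m)\}$. For small $c_0$, such an $n$ exists, $p+n<d$, and $p\ge3600\,\ell/\alpha^2$. Standard tail bounds then give
$$\mathbb P\big(\chi_p^2\notin[p/2,2p]\big)\le 2K^{-2},\qquad \mathbb P\big(|N(0,1)|>2\sqrt\ell\big)\le2K^{-2}.\tag{1}$$

For $j\in[n]$, let $\mathcal S_j=\{\pm1\}^j\times\{0\}^{n-j}$. Let $P_j$ be the law of a pair $(v,s)$ in which $v\sim N(0,I_p)$ and $s$ is independent and uniform on $\mathcal S_j$. Draw the following independently:

- $\phi,\xi,\zeta\sim N(0,I_p)$, and a $p\times n$ standard Gaussian matrix $G$;
- a position $i^*$ uniform on $[m]$;
- an index $J$ uniform on $[n]$, and then $s^*$ uniform on $\mathcal S_J$;
- for each $j\in[n]$, a *pool* of $6m$ independent pairs from $P_j$.

The *planted pair* is $(v^*,s^*)$, where
$$x_1=\alpha\phi+\sqrt{1-\alpha^2}\,\xi,\qquad v^*=(x_1+\zeta)/\sqrt2.$$
Each pool pair $(v,s)$, and the planted pair, defines an arm $a(v+Gs,s)$. Padding with zeros to dimension $d$, we set
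$$a(y,s)=\frac{(y,\ \sqrt p\,s,\ 0)}{\sqrt{5pn}},\qquad \theta^*=\kappa\sqrt{5pn}\,\Big(\phi,\ -\frac{G^T\phi}{\sqrt p},\ 0\Big).$$
The mean of this arm is $\kappa\langle v,\phi\rangle$. We bring the number of arms to $K$ by adding *filler* arms $\mathbf e_d,\mathbf e_d/2,\mathbf e_d/3,\dots$. There is at least one filler, and all fillers have mean zero.

Call the instance *valid* if all arms have norm at most one, $\|\theta^*\|\le1/2$, and the planted arm is best with $\Delta>\epsilon$.

**Lemma 1.** *The instance is invalid with probability $O(1/K+d\epsilon^2)$.*

*Proof.* Given $s\in\mathcal S_j$, we have $v+Gs\sim N(0,(1+j)I_p)$. This includes the planted pair. By (1), with probability $1-O(1/K)$ all these vectors have squared norm at most $4pn$, and then all arms have norm at most one.

Next, $\mathbb E\|\theta^*\|^2=5pn\kappa^2(p+n)\le160\,d\epsilon^2/\alpha^2$, so Markov's inequality handles $\theta^*$.

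Given $\phi$, each $\langle v,\phi\rangle$ is Gaussian with variance at most $\|\phi\|^2$. Its mean is $\alpha\|\phi\|^2/\sqrt2$ for the planted pair and zero for the others. By (1), with probability $1-O(1/K)$ the planted arm leads by at least
$$\kappa\Big(\frac{\alpha p}{2\sqrt2}-6\sqrt{p\ell}\Big)>\frac{\kappa\alpha p}{4}=\epsilon.\qquad\square$$

**Step II. Constructing the order**

The adversary shows $J$ batches of $m$ arms, and then all remaining arms. A batch starts when its first arm is requested. It ends when the arm after its last one is requested.

At the start of batch $j$, the adversary computes a vector $u_j\perp\phi$. These vectors are the columns of a $p\times n$ matrix $U$, whose other columns are zero. For $s\in\mathcal S_j$, the product $Us$ involves only $u_1,\dots,u_j$.

The *apparent pair* of a shown arm $(v,s)$ is $(w,s)$, where $w=v-Us$. Put $Z=G+U$, with columns $z_j$. The arm then has
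$$\text{profile } a(w+Zs,s)\qquad\text{and mean }\kappa\langle w,\phi\rangle.\tag{2}$$

We now define $u_j$. Let $w_t$ be the apparent vector of the arm used in pull $t$, and let $r_t$ be the reward. Summing over the pulls made before batch $j$, put
$$\Sigma_j=\Big(I+\kappa^2\sum_tw_tw_t^T\Big)^{-1},\qquad \hat\phi_j=\kappa\Sigma_j\sum_tr_tw_t,$$
$$\gamma_j=\frac{\alpha p}{\max\{\operatorname{tr}\Sigma_j,\,p/2\}},\qquad A_j=(I-\gamma_j^2\Sigma_j)^{1/2},$$
$$x_j=\gamma_j(\phi-\hat\phi_j)+A_j\xi.\tag{3}$$
Here $\gamma_j\in[\alpha,2\alpha]$, and (3) agrees with the earlier definition of $x_1$.

Let $\Pi$ be the orthogonal projection onto $\phi^\perp$, and let $t_k=\max\{1,J+1-2^k\}$. For each integer $k\ge0$ with $2^k<J$, define
$$D_k=x_{t_{k+1}}-x_{t_k},\qquad B_k=\{j:\ 2^{k-1}<J+1-j\le2^k\},$$
$$u_j=\frac{s_j^*\,\Pi D_k}{\sqrt2\,|B_k|}\quad\text{for } j\in B_k.\tag{4}$$
All other $u_j$ are zero. The sets $B_k$ are disjoint. Each $j\in B_k$ satisfies $j\ge t_k$, so $u_j$ can be computed at the start of batch $j$. Telescoping, and using $2|B_k|\ge2^k$, we get
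$$Us^*=\frac{\Pi(x_1-x_J)}{\sqrt2},\qquad \|U\|_F^2\le\sum_k2^{-k}\|D_k\|^2.\tag{5}$$

> **Algorithm 1: The adaptive order**
>
> For $j=1,\dots,J$:
>
> 1. Compute $x_j$ and $u_j$ from (3) and (4).
> 2. Accept each pair of pool $j$ independently with probability $\min\{1,f(v,s)/2\}$, where $f(v,s)=\exp(\langle v,Us\rangle-\|Us\|^2/2)$.
> 3. If fewer than $m$ pairs are accepted, *abort* the loop. Otherwise list the first $m$ of them.
> 4. If $j=J$, replace entry $i^*$ of the list by the planted pair.
> 5. Show the listed arms as batch $j$.
>
> Then show all remaining arms in a fixed order.

Every arm is shown exactly once, and no profile or mean is changed. Let $W$ be the event that arm $i^*$ of batch $J$ is in memory when that batch ends. Steps III to V prove the following statement.

**Proposition 1.** *Suppose $\epsilon\le c_1/\sqrt d$ and the algorithm makes at most $T\le c_1np/(\epsilon^2\ell^3)$ pulls. With probability at least $9/10$, the instance is valid, the order does not abort, and $W$ does not occur.*

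We write
$$\lambda=\frac{\kappa^2Tp}{n}=\frac{16\epsilon^2T}{\alpha^2np}\le\frac{16c_1}{\alpha^2\ell^3}.$$

**Step III. Bounding the shifts**

We begin with a *null experiment* $\mathbb P_0$, run for all $n$ batches. The columns $z_j$ are independent standard Gaussians, and the apparent pairs of batch $j$ are independent samples from $P_j$. All of these are independent of $(\phi,\xi,\zeta,J,i^*,s^*)$. Profiles and means are given by (2). The vectors $x_j$ and $u_j$ are still defined by (3) and (4), but they do not affect the interaction.

Let $\mathcal F_j$ be generated by the columns, apparent pairs, pulls and rewards of the batches before $j$. The algorithm's choices are functions of these data. Bayes' rule therefore gives
$$\phi\mid\mathcal F_j\ \sim\ N(\hat\phi_j,\Sigma_j).$$

**Lemma 2.** *Under $\mathbb P_0$, for $1\le i\le j\le n$:*

*(a) $x_j\sim N(0,I_p)$, independently of $\mathcal F_j$;*

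*(b) $\mathbb E\|x_j-x_i\|^2\le7\,\mathbb E\operatorname{tr}(\Sigma_i-\Sigma_j)$;*

*(c) $\mathbb E\big[|\langle x_j-x_1,\phi\rangle|\,\mathbf 1\{\operatorname{tr}\Sigma_j\ge p/2\}\big]\le12\alpha\sqrt p$.*

*Proof.* Put $h_j=\phi-\hat\phi_j$. Given $\mathcal F_j$, the vector $x_j$ is a centered Gaussian with covariance $\gamma_j^2\Sigma_j+A_j^2=I$. This proves (a).

For (b), let $\tau=\operatorname{tr}(\Sigma_i-\Sigma_j)\in[0,p]$. Since $0\preceq\Sigma_j\preceq\Sigma_i\preceq I$, we have $\|\Sigma_i-\Sigma_j\|_F\le\sqrt\tau$. The definition of $\gamma_j$ gives $0\le\gamma_j-\gamma_i\le\tau/p$. Decompose
$$x_j-x_i=(\gamma_j-\gamma_i)h_j+\gamma_i(h_j-h_i)+(A_j-A_i)\xi.$$
Conditioning on $\mathcal F_j$ shows that the first term has second moment at most $\mathbb E\tau^2/p\le\mathbb E\tau$. By orthogonality of conditional expectations, $\mathbb E\|h_j-h_i\|^2=\mathbb E\tau$. So the second term has second moment at most $\mathbb E\tau/4$.

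For the third term, let $Y=A_j-A_i$, so that $A_j^2-A_i^2=A_jY+YA_i$. Take the Frobenius inner product with $Y$ and use $A_i,A_j\succeq(\sqrt3/2)I$. This yields
$$\sqrt3\,\|Y\|_F\le\|\gamma_j^2\Sigma_j-\gamma_i^2\Sigma_i\|_F\le\frac{\tau}{\sqrt p}+\frac{\sqrt\tau}{4}\le\frac54\sqrt\tau.$$
As $\xi$ is independent of $Y$, the third term has second moment at most $\mathbb E\tau$. The triangle inequality in $L^2$ proves (b), because $(5/2)^2\le7$.

For (c), define $y_j=\langle x_j,\phi\rangle-\gamma_j\operatorname{tr}\Sigma_j-\langle\xi,\phi\rangle$. Expanding,
$$y_j=\gamma_j(\|h_j\|^2-\operatorname{tr}\Sigma_j)+\gamma_j\langle h_j,\hat\phi_j\rangle+\langle\xi,(A_j-I)\phi\rangle.$$
We have $\operatorname{Var}(\|h_j\|^2\mid\mathcal F_j)\le2p$ and $\mathbb E\|\hat\phi_j\|^2\le p$. The operator norm of $A_j-I$ is at most $\gamma_j^2\le\alpha$. So the three terms have $L^2$ norms at most $2\alpha\sqrt{2p}$, $2\alpha\sqrt p$ and $\alpha\sqrt p$, and $\mathbb E|y_j|\le6\alpha\sqrt p$.

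If $\operatorname{tr}\Sigma_j\ge p/2$, then $\gamma_j\operatorname{tr}\Sigma_j=\alpha p=\gamma_1\operatorname{tr}\Sigma_1$. In that case $\langle x_j-x_1,\phi\rangle=y_j-y_1$, which proves (c). $\square$

**Lemma 3.** *Under $\mathbb P_0$, we have $\mathbb P_0(\operatorname{tr}\Sigma_J<p/2)\le4\lambda$ and $\mathbb E\|U\|_F^2\le28\lambda\ell$.*

*Proof.* There are at most $K$ apparent vectors, each with $\mathbb Ee^{\|w\|^2/4}=2^{p/2}$. By Jensen's inequality, $\mathbb E\max\|w\|^2\le4\ell+2p\ln2\le2p$. Hence
$$\mathbb E\operatorname{tr}(I-\Sigma_n)\le\kappa^2\,\mathbb E\sum_t\|w_t\|^2\le2\kappa^2Tp=2\lambda n.\tag{6}$$
The first claim follows from Markov's inequality and $n\le p$.

The index $J$ is uniform and independent of the run. Fix $k$. A one-batch decrement $\operatorname{tr}(\Sigma_j-\Sigma_{j+1})$ occurs in $\operatorname{tr}(\Sigma_{t_{k+1}}-\Sigma_{t_k})$ for at most $2^k$ values of $J$. Lemma 2(b) and (6) give
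$$\mathbb E\big[\|D_k\|^2\,\mathbf 1\{2^k<J\}\big]\le7\cdot\frac{2^k}{n}\cdot2\lambda n=14\lambda\,2^k.$$
At most $\lceil\log_2n\rceil\le2\ell$ values of $k$ occur, so (5) gives the second claim. $\square$

**Step IV. Hiding one arm in its batch**

From now on, all experiments stop at the end of batch $J$. Let $\mathbb P_1$ be the null experiment with apparent pair $i^*$ of batch $J$ replaced by
$$\big((x_J+\zeta)/\sqrt2,\ s^*\big).$$

**Lemma 4.** $\mathbb P_1(W)\le0.02+O(1/K+\sqrt{\lambda\ell})$.

*Proof.* Let $X$ consist of $J$, the data generating $\mathcal F_J$, the column $z_J$, and the $m$ apparent pairs of batch $J$. By Lemma 2(a), the replacement pair has conditional law $P_J$ given $i^*$ and the rest of $X$. Thus $(X,i^*)$ has the same law under $\mathbb P_0$ and $\mathbb P_1$, with $i^*$ independent of $X$.

Let $T'=100T/n$, and cut batch $J$ short if the algorithm attempts more than $T'$ pulls in it. Let $F_1$ be the event that this happens, and let $F_2=W\setminus F_1$. Both events are determined by the *record*, which consists of $X$, $i^*$ and the rewards of the shortened batch. Under $\mathbb P_0$ the index $J$ is independent of the run, so Markov's inequality gives $\mathbb P_0(F_1)\le0.01$.

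Define a *silent* experiment $\mathbb P_{\rm sil}$ with the same law of $(X,i^*)$, in which every reward in batch $J$ is pure $N(0,1)$ noise. There the algorithm's behavior is independent of $i^*$, so $\mathbb P_{\rm sil}(F_2)\le M/m\le0.01$.

We compare the silent record with the record under $\mathbb P_b$, for $b\in\{0,1\}$. Let $a'$ denote arm $i^*$ of batch $J$. Every apparent vector is marginally $N(0,I_p)$, and all except possibly that of $a'$ are independent of $\phi$. By (1), using Cauchy–Schwarz for $a'$, with probability $1-O(1/K)$ we have
$$\mu_{a'}^2\le4\kappa^2p^2,\qquad \mu_a^2\le8\kappa^2p\ell\quad\text{for all other shown arms }a.\tag{7}$$

Let $N_a$ be the expected number of pulls of $a$ in the shortened silent batch, given $X$. This includes arms stored from earlier batches. Given $(X,i^*,\phi)$, the KL divergence from the silent record to the record under $\mathbb P_b$ is $\frac12\sum_aN_a\mu_a^2$. Under (7), this is at most
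$$4\kappa^2p\ell\,T'+2\kappa^2p^2N_{a'}.$$
Since $i^*$ is independent of $X$, we have $\mathbb EN_{a'}\le T'/m\le T'/p$. The last display therefore has expectation at most $6\kappa^2p\ell T'=600\lambda\ell$.

By Pinsker's and Jensen's inequalities, the two records are within total variation distance $\beta=O(1/K+\sqrt{\lambda\ell})$. Hence
$$\mathbb P_1(W)\le\mathbb P_{\rm sil}(F_1)+\mathbb P_{\rm sil}(F_2)+\beta\le0.02+2\beta.\qquad\square$$

**Step V. Passing to the fixed instance**

We move from $\mathbb P_1$ to the actual construction by three changes.

*Fixing the planted arm.* Let $\mathbb P_2$ use the replacement pair $(v^*-Us^*,s^*)$ instead. By (5),
$$v^*-Us^*=\frac{x_J+\zeta+(I-\Pi)(x_1-x_J)}{\sqrt2}.$$
The vector $\zeta$ is independent of $\phi$, $\xi$, $s^*$ and everything before batch $J$. It enters the interaction only through this pair. The total variation distance between $N(0,I)$ and $N(y,I)$ is at most $\|y\|/2$, and here the shift has norm $|\langle x_1-x_J,\phi\rangle|/\|\phi\|$.

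Discard the events $\operatorname{tr}\Sigma_J<p/2$ and $\|\phi\|^2<p/2$. Lemmas 2(c) and 3 then give
$$\mathbb P_2(W)\le\mathbb P_1(W)+9\alpha+4\lambda+O(1/K).\tag{8}$$

*Fixing the shear.* Let $\mathbb P_3$ differ from $\mathbb P_2$ only in that, at the start of batch $j$, the column $z_j$ is drawn from $N(u_j,I)$ instead of $N(0,I)$. The matrix $U$ is determined before any arm of batch $J$ is shown. It therefore has the same law under $\mathbb P_2$ as under $\mathbb P_0$. For the joint laws of all variables, the chain rule gives
$$\mathrm{KL}(\mathbb P_2\,\|\,\mathbb P_3)=\tfrac12\mathbb E_2\|U\|_F^2\le14\lambda\ell.$$
By Pinsker's and Markov's inequalities,
$$\mathbb P_3(W)\le\mathbb P_2(W)+\sqrt{7\lambda\ell},\qquad \mathbb P_3\Big(\|U\|_F>\frac1{6\ell}\Big)=O\big(\lambda\ell^3+\sqrt{\lambda\ell}\big).\tag{9}$$

Under $\mathbb P_3$, each $z_j-u_j$ is a standard Gaussian independent of the past. We identify it with column $j$ of $G$. In the coordinates $v=w+Us$, the replacement pair is exactly $(v^*,s^*)$. Given the past, the other pairs of batch $j$ are independent samples from the following law $Q_j$: the vector $s$ is uniform on $\mathcal S_j$, and $v\mid s\sim N(Us,I)$.

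*Fixing the other arms.* In the actual construction, neither pool $j$ nor column $j$ of $G$ affects anything before batch $j$. So the construction differs from $\mathbb P_3$ only in that it samples from the pool instead of from $Q_j$. Note that $dQ_j/dP_j=f$.

Fix a history at the start of batch $j$. Restrict $U$ to its first $j$ columns, and suppose that $\|U\|_F\le1/(6\ell)$. Put $q=3\ell$ and let $g\sim N(0,I_p)$. Then
$$\begin{aligned}
\mathbb E_{Q_j}f^q&=\mathbb E_s\,e^{(q^2+q)\|Us\|^2/2}\le\mathbb E_s\,e^{q^2\|Us\|^2}=\mathbb E_g\mathbb E_s\,e^{\sqrt2q\langle U^Tg,s\rangle}\\
&\le\mathbb E_g\,e^{q^2\|U^Tg\|^2}\le(1-2q^2\|U\|_F^2)^{-1/2}\le\sqrt2.
\end{aligned}$$
Consequently $Q_j(f>2)\le\sqrt2\cdot2^{-3\ell}\le2K^{-2}$.

Accepted pairs are independent, with law proportional to $\min\{2P_j,Q_j\}$. This measure is dominated by $Q_j$ and has mass at least $1-2K^{-2}$. Each accepted pair is therefore within $2K^{-2}$ of $Q_j$ in total variation. The acceptance probability is half that mass, hence at least $1/3$. By a Chernoff bound, the batch aborts with probability at most $e^{-m/4}\le K^{-2}$.

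Couple the construction with $\mathbb P_3$ batch by batch, for as long as the norm condition on $U$ holds. The coupling fails, or the order aborts, with probability at most
$$\mathbb P_3\big(\|U\|_F>1/(6\ell)\big)+3nm/K^2.$$

Combine this with Lemmas 1 and 4, (8) and (9). The probability of an invalid instance, an abort, or $W$ is at most
$$0.02+9\alpha+O\big(1/K+d\epsilon^2+\sqrt{\lambda\ell}+\lambda\ell^3\big).$$
This is at most $1/10$ when $c_0$ and $c_1$ are small enough, which proves Proposition 1.

**Step VI. Choosing the number of batches**

Take $n=\min\{p,\lfloor K/(10m)\rfloor\}$. If $p=\lfloor K/10\rfloor$, then $np\ge K/20\ge H/20$. Otherwise $p\ge d/4$, and
$$np\ge\min\Big\{p^2,\ \frac K{20},\ \frac{pK}{2000M}\Big\}\ge\frac H{8000}.$$
So Proposition 1 applies with $c=c_1/8000$. On its event, the best arm is lost permanently. By averaging, some valid instance and some fixed outcome of the adversary's coins give failure probability at least $9/10$.

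For the oblivious statement take $n=1$. Then $U=0$, the order ignores the rewards, and $np=p\ge H_0/20$. $\square$

### A Matching Algorithm

The upper bound needs only standard tools. We use the sampling rule of SPC and CR-MPS, and add the option of restarting it on buffered blocks of arms.

> **Algorithm 2: Scoring a sequence of arms with radius $\rho\in(0,1]$**
>
> Set $V=I$ and $b=0$. For each arm $a$ in the sequence:
>
> 1. While $\|a\|_{V^{-1}}>\rho$, pull $a$, observe $r$, and set $V\leftarrow V+aa^T$ and $b\leftarrow b+ra$.
> 2. Give $a$ the score $\hat\mu_a=\langle a,V^{-1}b\rangle$, which is never revised.

**Theorem 2.** *Let $2\le M\le K$ and $\epsilon,\delta\in(0,1]$, and put $\Lambda=\ln(2dK/(\epsilon\delta))$. There is a single-pass algorithm with memory $M$ and budget $O(H\Lambda^2/\epsilon^2)$ such that $\mathbb P(\Delta_{\hat a}>\epsilon)\le\delta$ for every instance and adaptive order. For oblivious orders, $H$ can be replaced by $H_0$.*

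**Remark.** In the range of Theorem 1, memory does not improve the budget by more than logarithmic factors until $M$ exceeds $\max\{d,K/d\}$. Beyond that point the budget falls in proportion to $1/M$.

*Proof of Theorem 2.* The algorithm keeps the arm with the highest score so far. It succeeds if all scores are accurate to within $\epsilon/2$.

After $N$ pulls of Algorithm 2,
$$(1+\rho^2)^N\le\det V\le(1+N/d)^d.$$
The inequalities $\ln(1+\rho^2)\ge\rho^2/2$ and $\ln(1+y)\le\sqrt y$ give $N/d\le4\rho^{-4}$. Substituting back,
$$\ln\det V\le d\ln(1+4\rho^{-4}),\qquad N\le2d\rho^{-2}\ln(1+4\rho^{-4}).\tag{10}$$

Suppose first that the sequence is fixed before the first pull. Then the pulls are deterministic. Writing $\eta_t$ for the noise,
$$\hat\mu_a-\mu_a=\sum_t\langle a,V^{-1}a_t\rangle\eta_t-\langle a,V^{-1}\theta^*\rangle.$$
The sum is $\rho$-subGaussian, and the last term is at most $\rho$ in absolute value. With $\rho=c\epsilon/\sqrt\Lambda$, each score is accurate except with probability $\delta/K$. By (10), the cost is $O(d\Lambda^2/\epsilon^2)$. This covers a whole oblivious stream.

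For adaptive orders, we use the cheapest of three methods.

*Individual tests.* Score each arm by the average of $\lceil8\epsilon^{-2}\ln(2K/\delta)\rceil$ pulls. The cost is $O(K\Lambda/\epsilon^2)$. This method is also available for oblivious orders.

*One run.* Apply Algorithm 2 to the whole stream. By Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011), for any adaptive choice of pulls, with probability at least $1-\delta$ we have at all times
$$\|V^{-1}b-\theta^*\|_V\le1+\sqrt{2\ln(1/\delta)+\ln\det V}.$$
By (10), the radius $\rho=c\epsilon/\sqrt{d\Lambda}$ makes all scores accurate. The cost is $O(d^2\Lambda^2/\epsilon^2)$.

*Buffered runs.* Store the next $M-1$ arms, or all that remain, without pulling. Score them by a fresh run of Algorithm 2, keep the highest-scoring arm seen so far, and repeat. Each block is fixed before its own pulls, so the fixed-sequence analysis applies conditionally. There are at most $3K/M$ blocks, for a total cost of $O(dK\Lambda^2/(M\epsilon^2))$. $\square$

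## Regret Minimization

An algorithm that explores too little loses the planted arm. An algorithm that explores enough pays heavily if a much better arm arrives afterwards. Balancing these two costs gives the optimal regret.

**Theorem 3.** *Assume (A) and $T\ge Cd^{3/2}H$. Over single-pass algorithms with memory $M$, instances and adaptive orders,*
$$\frac{c\,H^{1/3}T^{2/3}}{\ln K}\ \le\ \inf_{\rm algorithm}\ \sup_{\rm instance,\ order}\mathbb ER_T\ \le\ C\,H^{1/3}T^{2/3}\ln^2(dKT).$$
*For oblivious orders, the same holds with $H_0$ in place of $H$.*

**Remark.** With one pass and $M=2$, CR-MPS has regret $\tilde O(d^{2/3}T^{2/3})$. For $d^2\le K\le d^{O(1)}$ and the horizons above, this can be improved only by logarithmic factors against adaptive orders. Against oblivious orders it can be improved by a factor $\tilde\Theta(d^{1/3})$, and no further.

*Proof of Theorem 3.*

**Step I. The upper bound**

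Run the algorithm of Theorem 2 with $\epsilon=(H/T)^{1/3}$ and $\delta=1/T$, stopping if the horizon is reached. Then pull its output for the remaining rounds. Every gap is at most 2, so
$$\mathbb ER_T\le O(H\Lambda^2/\epsilon^2)+\epsilon T+2.$$
This gives the claim, since $\Lambda=O(\ln(dKT))$.

**Step II. The lower bound**

With $c$ from Theorem 1, set $\epsilon=(cH/T)^{1/3}/\ell$, so that $\epsilon T=cH/(\epsilon^2\ell^3)$. The assumption on $T$ ensures $\epsilon\le c/\sqrt d$. Use the random instance and order from Theorem 1, and let $N$ be the number of pulls made before batch $J$ ends.

Apply Proposition 1 to the algorithm modified to skip the rest of the stream when it would exceed $\epsilon T$ pulls. It follows that, with probability at least $9/10$, the instance is valid, the order does not abort within those pulls, and one of the following holds for the original algorithm:

1. It makes more than $\epsilon T$ pulls before any filler is shown.
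2. $N\le\epsilon T$, and the best arm is lost when batch $J$ ends.

In the second case, $R_T\ge\epsilon(T-N)\ge\epsilon T/2$.

For the first case, consider the companion instance with the same arms, the same ordering rule, and parameter $\theta^*+\frac34\mathbf e_d$. This parameter has norm less than one whenever the original instance is valid. Only the fillers change their means, so the two interactions can be coupled to agree until a filler is shown.

In the companion instance, $\mathbf e_d$ has mean $3/4$, while every non-filler arm has mean at most $1/2$. The first case therefore costs at least $\epsilon T/4$ there.

The two expected regrets, restricted to valid instances, sum to at least $0.9\,\epsilon T/4$. Hence some instance and order give $\mathbb ER_T\ge\epsilon T/9$.

Both steps apply to oblivious orders with $H_0$ in place of $H$, taking $n=1$ in the construction. $\square$

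## Conclusion

In the stated parameter ranges, we determined the single-pass budget and regret of linear streaming bandits up to logarithmic factors, for both oblivious and adaptive orders. Letting the order react to rewards raises the effective number of arms from $\min\{K,d\}$ to $\min\{K,d^2,dK/M\}$. The construction relies on the algorithm not knowing the arm set in advance. The cost of adaptive order when the arm set is known, or when a second pass is allowed with constant memory, is left open.
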